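\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\thesubsection}{\arabic{section}.\arabic{subsection}.}
\def\R{\mathbb R}
\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cL{\mathcal L}
\def\cM{\mathcal M}\def\cQ{\mathcal Q}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\cW{\mathcal W}\def\fm{\mathfrak m}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inte}{int}

\title{An Extrapolated Newton Method with Doubly Logarithmic Complexity for the Subproblems of Adaptive Sparse Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse signals observed through coherent matrices and under various noises can be recovered by coupling an $\ell_p$ data fidelity with the $\ell_{1-2}$ regularization. Ding, Zhang, Li and Xiao solve the convex subproblems of this model by a dual semismooth Newton method, and prove a local superlinear rate for $p=1,2,\infty$ under two nondegeneracy assumptions. In this paper, we remove both assumptions, allow every $p\in[1,\infty]$, and obtain a global bound. We smooth the same dual problem by a barrier and combine Newton steps with an extrapolation in at most six fixed powers of the smoothing parameter. For fixed $p$, relative accuracy $\varepsilon$ is reached after $\mathrm{poly}(m,n)\,(\log H+\log\log(1/\varepsilon))$ linear systems. Here $H$ depends only on the sensing matrix, and $\log H$ is polynomial in its bit size. The bound is independent of the observations, the regularization weight and all proximal parameters. One further linear system per iteration gives Q-quadratic convergence on every instance. Finally, an example shows that the original method can fail to be superlinear once its assumptions are dropped.
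\end{abstract}

\section{Introduction}\label{intro}
Compressive sensing seeks a sparse vector $\underline x\in\R^n$ from a short and noisy list of measurements $b\approx A\underline x$, where $A\in\R^{m\times n}$. When the columns of $A$ are strongly correlated, the difference of the $\ell_1$- and $\ell_2$-norms is an effective regularizer \cite{YLHX}, while the proper norm for the residual depends on the distribution of the noise. These considerations led Ding, Zhang, Li and Xiao \cite{DZLX} to the model
$$
\min_{x\in\R^n}\ \|Ax-b\|_p+\lambda(\|x\|_1-\beta\|x\|_2).
$$
They treat it by the proximal majorization-minimization technique of Tang et al.\ \cite{TWST}. Up to an additive constant, each subproblem has the form
\begin{equation}\label{sub}
\min_{x\in\R^n}\ F(x):=\|Ax-b\|_p+\lambda\|x\|_1+\frac\sigma2\|x\|_2^2-\langle c,x\rangle+\frac\tau2\|Ax-b\|_2^2-\langle d,Ax-b\rangle
\end{equation}
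with $\lambda,\sigma,\tau>0$. At the outer iterate $x^k$ one has $c\in\sigma x^k+\lambda\beta\,\partial\|x^k\|_2$ and $d=\tau(Ax^k-b)$. We denote the unique solution of (\ref{sub}) by $\bar x$.

The main result of \cite{DZLX}, Theorem 3.3 there, says that for $p\in\{1,2,\infty\}$ the semismooth Newton method (SSN) on the dual of (\ref{sub}) converges with local order $1+\varrho$, $\varrho\in(0,1]$. It needs two assumptions. The first is $A\bar x\ne b$, with every entry of $A\bar x-b$ nonzero if $p=1$. The second, used for $p=\infty$, is an eigenvalue condition on a generalized Jacobian of the projection onto the $\ell_1$-ball; the authors regard it as strong and ask for an improvement. Besides, the theorem does not say when the fast phase begins. This matters because the subproblem changes at each outer iteration, and $\sigma,\tau$ tend to zero.

Several works obtain fast convergence with singular Jacobians. Hu et al.\ \cite{HTPW} use an error bound together with smoothness along a manifold, Lee and Wright \cite{LW} study proximal Newton methods at degenerate solutions, and Ding, Feng and Li \cite{DFL} dispense with regularity for polyhedral projections. For interior-point methods, fractional powers of the barrier parameter restore superlinear convergence without strict complementarity; see Stoer et al.\ \cite{SWM} and Mohammad-Nezhad et al.\ \cite{MST}. These rates are asymptotic. The global bounds for barrier methods \cite{NN} and for $\ell_p$-regression \cite{AKPS,BCLL} are polynomial in the dimension but grow like $\log(1/\varepsilon)$. Algebraic methods achieve $\log\log(1/\varepsilon)$ on semialgebraic problems, at a cost exponential in the dimension \cite{Ren}. For linear programming, Monteiro and Tsuchiya \cite{MT} obtained both features: using the crossover events of Vavasis and Ye \cite{VY}, they proved the bound $O(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log\log(1/\varepsilon))$, where $\bar\chi_A^*$ depends only on the constraint matrix. Can a guarantee of this kind hold for (\ref{sub}), whose dual involves a curved ball that may be tangent to a polyhedron?

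We show that it can. Let $N:=m+n$. Our first and main contribution, Theorem \ref{main}, is a Newton method for the dual of (\ref{sub}) which, for every $p\in[1,\infty]$ and with no assumption on the data, reaches relative accuracy $\varepsilon$ after
$$
O\Big(N^{a}\big(\sqrt N\log(NH)+\log\log(1/\varepsilon)\big)\Big)
$$
linear systems. Here $a=2$ for $p\in\{1,\infty\}$ and $a=11$ otherwise, $H$ depends only on $A$, and the implied constant depends only on $p$. Thus one bound covers all outer iterations. For $p\in\{1,\infty\}$ the subproblem is a quadratic program, and the result is an analogue of \cite{MT}. For $1<p<\infty$, including the square-root loss $p=2$, we know of no earlier bound that is polynomial in the dimension and doubly logarithmic in the accuracy. Extrapolating a barrier path goes back to Fiacco and McCormick \cite{FM}, and the idea of counting crossovers comes from \cite{VY,MT}. The new ingredient is that, away from polynomially many parameter values, the barrier function is almost invariant under a scaling with at most six known exponents. Our second contribution, Theorem \ref{quad}, adds an identification step in the manner of Facchinei et al.\ \cite{FFK} and gives Q-quadratic convergence to $\bar x$ for all $p$ and all data.

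Section \ref{preli} collects the tools. Section \ref{comp} constructs the algorithm and proves the two theorems. Section \ref{exam} shows by an example that SSN itself has to be modified, and Section \ref{con} contains final remarks.

\section{Preliminaries}\label{preli}
Let $q$ satisfy $1/p+1/q=1$, and let $B_q$ be the unit $\ell_q$-ball. The symbol $\asymp$ means equality up to positive factors depending only on $p$. For $1<q<\infty$ and $y,y'\in\R$,
\begin{equation}\label{breg}
|y'|^q-|y|^q-q\sign(y)|y|^{q-1}(y'-y)\asymp(|y|+|y'|)^{q-2}(y'-y)^2,
\end{equation}
because both sides are homogeneous of degree $q$ and their quotient extends to a positive continuous function on the unit circle.

Let $Q$ be a convex quadratic function attaining its minimum $Q^*$ over a closed convex set $\cW$ at $\bar w$. Let $\phi$ be a $\nu$-self-concordant barrier for $\cW$, with $\nu\ge4$. Suppose that for each $\mu>0$ the function $f_\mu:=Q/\mu+\phi$ has positive definite Hessians and a minimizer $w(\mu)$. The local norm and the Newton decrement are
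$$
\|h\|_\mu:=\langle h,\nabla^2f_\mu(w(\mu))h\rangle^{1/2},\qquad
\delta_\mu(w):=\langle\nabla f_\mu(w),\nabla^2f_\mu(w)^{-1}\nabla f_\mu(w)\rangle^{1/2}.
$$
The following facts are standard; see \cite[Chapter 2]{NN} and \cite[Chapter 4]{Nes}.

\begin{lemma}\label{sc}
Let $w\in\inte\cW$ and $s:=\|w-w(\mu)\|_\mu$.\\
(a) If $\langle h,\nabla^2f_\mu(w)h\rangle<1$, then $w+h\in\inte\cW$.\\
(b) $\langle\nabla\phi(w),w'-w\rangle\le\nu$ for $w'\in\cW$, and $\langle\nabla\phi(w),h\rangle^2\le\nu\langle h,\nabla^2\phi(w)h\rangle$ for all $h$. In particular, $Q(w(\mu))-Q^*\le\nu\mu$.\\
(c) $f_\mu(w)-f_\mu(w(\mu))\ge s-\log(1+s)$ and $\langle\nabla f_\mu(w),w-w(\mu)\rangle\ge s^2/(1+s)$.\\
(d) If $\delta_\mu(w)\le1/4$, then $s\le2\delta_\mu(w)$, and the full Newton step gives $w^+\in\inte\cW$ with $\delta_\mu(w^+)\le2\delta_\mu(w)^2$. If $s\le1/4$, then $\delta_\mu(w)\le2s$.
\end{lemma}

\begin{lemma}\label{level}
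(a) If $\|w-w(\mu)\|_\mu\le1$, then $Q(w)-Q^*\le2\nu\mu$.\\
(b) If $w\in\cW$ and $Q(w)-Q^*\le G\mu$, then $\|w-w(\mu)\|_\mu\le2(\nu+G+1)$.\\
(c) $\|h\|_{\theta\mu}\le7\nu\theta^{-1}\|h\|_\mu$ for all $h$ and $\theta\in(0,1]$.\\
(d) From a point with $\delta_\mu\le1/8$, one obtains a point with $\delta_{\mu/2}\le1/8$ in $O(\sqrt\nu)$ Newton steps.
\end{lemma}
\begin{proof}
(a) Expand $Q$ at $w(\mu)$, where $\nabla Q=-\mu\nabla\phi$. Lemma \ref{sc}(b) gives $Q(w)-Q^*\le(\nu+\sqrt\nu+1/2)\mu$.

(b) Let $s:=\|w-w(\mu)\|_\mu$ and let $w'$ be the midpoint of $w$ and $w(\mu)$. By Lemma \ref{sc}(b),(c) and the convexity of $Q$,
$$
s-2\le s^2/(4+2s)\cdot2\le2\langle\nabla f_\mu(w'),w-w'\rangle\le2(G+\nu).
$$

(c) Let $\|h\|_\mu\le1$. By (a), the two points $(1-\theta)\bar w+\theta(w(\mu)\pm h)\in\cW$ satisfy $Q-Q^*\le2\nu\theta\mu$. By (b), they lie within $7\nu$ of $w(\theta\mu)$ in the norm $\|\cdot\|_{\theta\mu}$. Their difference is $2\theta h$.

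(d) Let $\mu'=\mu/(1+\kappa)$ with $0<\kappa\le1/(10\sqrt\nu)$. Then $\nabla f_{\mu'}=(1+\kappa)\nabla f_\mu-\kappa\nabla\phi$ and $\nabla^2f_{\mu'}\succeq\nabla^2f_\mu\succeq\nabla^2\phi$. Hence $\delta_{\mu'}\le(1+\kappa)/8+\kappa\sqrt\nu\le1/4$, and one Newton step restores the bound $1/8$. Repeat this $O(\sqrt\nu)$ times.
\end{proof}

Next we recall the conformal decomposition into elementary vectors \cite{Roc}. A \emph{minor} of a family of linear forms on $\R^D$ is the determinant of $D$ of them.

\begin{lemma}\label{conf}
Let finitely many linear forms $\ell_k$ span the dual of $\R^D$. Every $\xi\in\R^D$ is a sum of at most $D$ vectors $\xi'$ with the following properties: $\ell_k(\xi')$ lies between $0$ and $\ell_k(\xi)$ for each $k$, and the quotient of any two nonzero values $\ell_k(\xi')$ is, up to sign, a quotient of two minors.
\end{lemma}
\begin{proof}
The cone $\{\xi':\ell_k(\xi')\in\R_+\ell_k(\xi)\text{ for all }k\}$ is pointed and polyhedral. So $\xi$ is a sum of at most $D$ vectors on its extreme rays, and these have the first property. Each extreme ray is annihilated by $D-1$ independent forms. On it, $\ell_k$ is proportional to the determinant of these forms and $\ell_k$, with a factor independent of $k$.
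\end{proof}

The last lemma is a variant of an observation of Goemans used by Radzik \cite{Rad}; see also Frank and Tardos \cite{FT}.

\begin{lemma}\label{clus}
For each finite set $\mathcal G\subset\R^m$ there is $H\ge2$ such that, for every $e\in\R^m$, each nonzero value $|\langle g,e\rangle|$, $g\in\mathcal G$, is within a factor $H$ of one of at most $m$ numbers (depending on $e$). If a nonzero multiple of $\mathcal G$ consists of integer vectors with entries bounded by $\Delta\ge1$, one can take $H=2m(m\Delta)^m$.
\end{lemma}
\begin{proof}
For any $m+1$ vectors of $\mathcal G$, fix a nontrivial linear relation among them. Let $H$ exceed $m$ times every quotient of absolute values of nonzero coefficients in one relation. If $m+1$ nonzero values $|\langle g,e\rangle|$ were pairwise separated by factors of at least $H$, then the term with the largest value occurring in their relation could not be cancelled by the others. So a maximal separated set of values has at most $m$ elements, and it provides the required numbers. In the integer case, Cramer's rule gives relations with integer coefficients bounded by $(m\Delta)^m$.
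\end{proof}

\section{Computational approach}\label{comp}
In this section $p\in[1,\infty]$ is fixed and the data of (\ref{sub}) are arbitrary. Computations are in exact real arithmetic, and we count linear systems.

\subsection{Extrapolated smoothing Newton algorithm}
Put $y=Ax-b$ in (\ref{sub}) and attach a multiplier $u$ to $Ax-y=b$. Up to a constant, the dual problem of \cite{DZLX} is to minimize
$$
\Theta(u):=\langle b,u\rangle+\frac1{2\tau}\dist^2(u+d,B_q)+\frac1{2\sigma}\dist^2(c-A^\top u,\lambda B_\infty).
$$
By Fenchel duality, $\Theta$ attains its minimum $\Theta^*=-F(\bar x)$. The Lagrangian is $\sigma$-strongly convex in $x$, with minimizer $x(u):=\sigma^{-1}\mathrm{Prox}_{\lambda\|\cdot\|_1}(c-A^\top u)$, and it equals $F(\bar x)$ at $(\bar x,A\bar x-b)$. Therefore
\begin{equation}\label{prim}
\frac\sigma2\|x(u)-\bar x\|_2^2\le\Theta(u)-\Theta^*.
\end{equation}

We write the two distances as minima. For $w=(u,v,z,t)$, let
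$$
Q(w):=\langle b,u\rangle+\frac1{2\tau}\|u+d-v\|_2^2+\frac1{2\sigma}\|c-A^\top u-z\|_2^2,
$$
and let $\cW$ be defined by $\lambda\pm z_l\ge0$ $(l\le n)$ together with, for $i\le m$,
$$
\begin{array}{ll}
1\pm v_i\ge0\quad\text{(and no variable $t$)},&\text{if }p=1,\\
t_i\ge|v_i|^q,\quad1-\sum_it_i\ge0,&\text{if }1<p<\infty,\\
t_i\pm v_i\ge0,\quad1-\sum_it_i\ge0,&\text{if }p=\infty.
\end{array}
$$
Then $\Theta(u)$ is the minimum of $Q$ over the remaining variables, so $Q^*=\Theta^*$. Let $\phi$ be the sum of the negative logarithms of all linear slacks, plus $\sum_i\psi(v_i,t_i)$ if $1<p<\infty$. Here
$$
\psi(v,t):=-\log(t^{2/q}-v^2)-2\log t
$$
is a $4$-self-concordant barrier for $\{t\ge|v|^q\}$ \cite[Section 5.3]{NN}. Thus we may take $\nu:=4N$. The variables $v,z,t$ are bounded on $\cW$ and $Q$ is strongly convex in $u$. Hence $Q$ has bounded level sets on $\cW$, and the setting of Section \ref{preli} applies. After elimination of $v,z,t$, a Newton system for $f_\mu$ has the $m\times m$ matrix $\sigma^{-1}AUA^\top+\tau^{-1}V$, with $U$ diagonal and $V$ diagonal plus rank at most one. This is the shape of the SSN systems in \cite{DZLX}.

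A starting point costs one linear system. Let $x^\circ$ minimize the quadratic part of $F$. Let $w^\circ$ have $u=\tau(Ax^\circ-b)-d$, $v=0$, $z=0$, and the equal entries $t_i$ that minimize $\phi$. Then $\nabla\phi(w^\circ)=0$ and $\nabla Q(w^\circ)=(0,b-Ax^\circ,-x^\circ,0)$. By Lemma \ref{sc}(a), $\delta_{\mu_0}(w^\circ)\le1/8$ for
$$
\mu_0:=8\big(\|Ax^\circ-b\|_p+\lambda\|x^\circ\|_1\big).
$$
If $\mu_0=0$, then $x^\circ=\bar x$; so we assume $\mu_0>0$.

The extrapolation uses the set of exponents
$$
\cE:=\Big\{0,\frac14,\frac12,1,\frac1{2q},\frac1q\Big\}\ \text{ if }1<p<\infty,\qquad
\cE:=\Big\{0,\frac12,1\Big\}\ \text{ otherwise}.
$$
Let $J:=|\cE|-1\le5$ and $\theta_i:=2^{-i}$ for $0\le i\le J$. The matrix $(\theta_i^\alpha)$ is a Vandermonde matrix in the distinct numbers $2^{-\alpha}$, $\alpha\in\cE$. So there are unique functions $L_0,\dots,L_J$ in the span of $\{\theta^\alpha:\alpha\in\cE\}$ such that $P(\theta)=\sum_lL_l(\theta)P(\theta_l)$ for all $P$ in this span. The number $\Gamma:=\sup_{0<\theta\le1}\sum_l|L_l(\theta)|\ge1$ depends only on $p$.

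\begin{framed}
\noindent{\bf Algorithm ESN: Extrapolated smoothing Newton method for (\ref{sub})}
\vskip1mm\hrule\vskip1mm
\begin{itemize}
\item[Step 0.] Set $K:=K_0:=40\Gamma\nu$ and $j:=0$. Starting from $w^\circ$, use Lemma \ref{level}(d) to find $w_0,\dots,w_J$ with $\delta_{\theta_i\mu_0}(w_i)\le1/8$.
\item[Step 1.] For each $i$, apply Newton steps for $f_{\theta_i\mu_j}$ to $w_i$ until $\delta_{\theta_i\mu_j}(w_i)\le K^{-4}$. Let $u^j$ be the $u$-part of $w_0$.
\item[Step 2.] Decrease the smoothing parameter:
\begin{itemize}
\item[Step 2.1] Compute $\hat w_i:=\sum_lL_l(\theta_i/K)w_l$. If $\hat w_i\in\inte\cW$ and $\delta_{\theta_i\mu_j/K}(\hat w_i)\le1/K$ for all $i$, take a \emph{long step}: set $\mu_{j+1}:=\mu_j/K$, $w_i:=\hat w_i$, $K:=K^2$, and go to Step 3.
\item[Step 2.2] Otherwise, if $K>K_0$, set $K:=\sqrt K$ and return to Step 2.1.
\item[Step 2.3] Otherwise, take a \emph{short step}: set $\mu_{j+1}:=\mu_j/2$ and update each $w_i$ by Lemma \ref{level}(d).
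\end{itemize}
\item[Step 3.] Set $j:=j+1$ and go to Step 1.
\end{itemize}
\end{framed}

The algorithm uses none of the quantities introduced in the analysis below.

\subsection{Shape of the central path}
We write this subsection for $1<p<\infty$. For $p\in\{1,\infty\}$ the same proofs apply with $\xi:=w-\bar w$, after deleting everything that refers to $r$, $\omega$, $\Omega$, $\cC$ or the index $0$; all linear slacks then belong to $\cS$.

Fix a minimizer $\bar w$ of $Q$ on $\cW$ with $\bar t_i=|\bar v_i|^q$, and put $e_i:=q\sign(\bar v_i)|\bar v_i|^{q-1}$. We describe $w$ by the affine coordinates
$$
\xi:=(u-\bar u,v-\bar v,z-\bar z)\in\R^D,\qquad r_i:=t_i-\bar t_i-e_i(v_i-\bar v_i).
$$
Consider the following $O(N)$ linear forms in $\xi$, indexed by disjoint sets. They span the dual of $\R^D$.
\begin{itemize}
\item For $k\in\cQ$, $\ell_k$ is the linear part of an entry of $u+d-v$ or $c-A^\top u-z$. Its weight $a_k$ is $1/\tau$ or $1/\sigma$, respectively.
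\item For $k\in\cS$, $\ell_k$ is the linear part of a slack $s_k(w)=\lambda\pm z_l$.
\item For $i\in\cC=\{1,\dots,m\}$, $\ell_i(\xi):=v_i-\bar v_i$.
\item Finally, $\ell_0:=-\sum_{i\in\cC}e_i\ell_i$.
\end{itemize}
Put $\cS_0:=\cS\cup\{0\}$, $s_0(w):=1-\sum_it_i$, $\bar s_k:=s_k(\bar w)$, $g_i(w):=t_i-|v_i|^q$ and $\Delta_i(\zeta):=|\bar v_i+\zeta|^q-\bar t_i-e_i\zeta\ge0$. Then
\begin{equation}\label{slack}
s_k=\bar s_k+\ell_k(\xi)\ \ (k\in\cS),\qquad s_0=\bar s_0+\ell_0(\xi)-\sum_ir_i,\qquad g_i=r_i-\Delta_i(\ell_i(\xi)).
\end{equation}
In particular, $r\ge0$ on $\cW$. Slater's condition holds for the problem in $(u,v,z)$ with the constraint $\|v\|_q^q\le1$. Its multipliers $\pi_k\ge0$, $k\in\cS_0$, satisfy $\pi_k\bar s_k=0$ and
\begin{equation}\label{gap}
Q(w)-Q^*=\frac12\sum_{k\in\cQ}a_k\ell_k(\xi)^2+\sum_{k\in\cS_0}\pi_k\ell_k(\xi).
\end{equation}

We now define $H$. The minors that do not involve $\ell_0$ form a finite set determined by $A$. The others equal $\langle g,e\rangle$, where $g$ runs through a finite set $\mathcal G$ of vectors whose entries are, up to sign, minors of the first kind or zero. Let $H=H(A)\ge2$ be valid for $\mathcal G$ in Lemma \ref{clus}, and so large that the nonzero minors of the first kind have absolute values in $[1/H,H]$, for each of the three forms of $\cW$. Suppose that $A=A'/a'$, where $a'$ and the entries of $A'$ are integers of absolute value at most $2^L$. Then $(a')^n$ times a minor of the first kind is an integer of size $2^{O(N(L+\log N))}$, so we can take
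\begin{equation}\label{bits}
\log H=O\big(N^2(L+\log N)\big).
\end{equation}

From now on, $\Lambda$ denotes a number $(NH)^C$, where $C$ depends only on $p$ and may change at each occurrence. We write $y\approx y'$ if $1/\Lambda\le y/y'\le\Lambda$. Take the numbers from Lemma \ref{clus} together with $1$, and let $\cR$ be the set of their quotients. Then $1\in\cR=\cR^{-1}$, $|\cR|\le N^2$, and the absolute value of any quotient of nonzero minors is $\approx R$ for some $R\in\cR$. For $p\in\{1,\infty\}$ we take $\cR=\{1\}$.

For a given $\mu$, let $\omega:=s_0(w(\mu))$ and assign a \emph{width} to each form:
$$
\rho_k:=\sqrt{\mu/a_k}\ \ (k\in\cQ),\qquad\rho_k:=s_k(w(\mu))\ \ (k\in\cS_0),\qquad
\rho_i:=\begin{cases}\omega^{1/q},&\bar t_i\le\omega,\\|\bar v_i|\sqrt{\omega/\bar t_i},&\bar t_i>\omega\end{cases}\ \ (i\in\cC).
$$
By (\ref{breg}), $\Delta_i(\zeta)\asymp(|\bar v_i|+|\zeta|)^{q-2}\zeta^2$, and so $\Delta_i(\pm\rho_i)\asymp\omega$. Together with the convexity of $\Delta_i$, this gives
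\begin{equation}\label{delta}
\Delta_i(\zeta)\le\Lambda\omega\ \Longrightarrow\ |\zeta|\le\Lambda\rho_i,\qquad
|\zeta|\le\Lambda\rho_i\ \Longrightarrow\ \Delta_i(\zeta)+\rho_i|\Delta_i'(\zeta)|\le\Lambda\omega.
\end{equation}
We shall also use the identity
\begin{equation}\label{psi}
\psi(v_i,t_i)=-\log g_i-(1+2/q)\log t_i-\log\chi(g_i/t_i),\qquad\chi(y):=\frac{1-(1-y)^{2/q}}y.
\end{equation}
With $\chi(0):=2/q$, the function $\chi$ is positive and H\"older continuous on $[0,1]$.

\begin{lemma}\label{width}
Let $\cD:=\{w:\|w-w(\mu)\|_\mu\le1/2\}$.\\
(a) On $\cD$ we have $|\ell_k(\xi)|\le\Lambda\rho_k$ for all $k$, and $s_k\approx\rho_k$ for $k\in\cS_0$. Moreover, $g_i\approx\omega$, $r_i\le\Lambda\omega$ and $t_i\ge\max\{\bar t_i,\omega\}/\Lambda$ for $i\in\cC$.\\
(b) $\bar s_k\le\Lambda\rho_k$ and $\pi_k\rho_k\le\nu\mu$ for $k\in\cS_0$.\\
(c) There is a relation $\sum_k\kappa_k\ell_k/\rho_k=0$ with $|\kappa_k|\le\Lambda$ for all $k$ and $\kappa_k=\pi_k\rho_k/\mu-1$ for $k\in\cS_0$.
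\end{lemma}
\begin{proof}
(a) By Lemma \ref{sc}(a), a concave function that is nonnegative on $\cW$ stays, on $\cD$, between $1/2$ and $3/2$ times its value at $w(\mu)$. This applies to $s_k$ and $g_i$. At $w(\mu)$, stationarity in $t_i$ reads
$$
\frac1\omega=\frac2{qg_i\chi(g_i/t_i)}+\frac2{t_i}.
$$
Since $t_i\ge g_i$, we get $g_i\asymp\omega$ on $\cD$.

Let $w\in\cD$. Lemma \ref{level}(b) gives $\|w-\bar w\|_\mu\le2\nu+3$. The Hessian of $f_\mu$ dominates that of each of its terms, so
\begin{equation}\label{dom}
|\ell_k(\xi)|\le(2\nu+3)\rho_k\ \ (k\in\cQ),\qquad|s_k(w)-\bar s_k|\le(2\nu+3)\rho_k\ \ (k\in\cS_0).
\end{equation}
With $\epsilon:=1/(4\nu+6)$, the point $w':=w+\epsilon(w-\bar w)$ lies in $\cW$. Its coordinate $t_i$ is nonnegative, whence $\bar t_i\le\Lambda t_i$. For $\zeta:=\ell_i(\xi)$, convexity gives
$$
0\le g_i(w')=(1+\epsilon)r_i-\Delta_i((1+\epsilon)\zeta)\le(1+\epsilon)g_i(w)-\epsilon\big(\zeta\Delta_i'(\zeta)-\Delta_i(\zeta)\big).
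$$
The last bracket is the left side of (\ref{breg}) with $y=v_i$ and $y'=\bar v_i$, so it is $\asymp\Delta_i(\zeta)$. Therefore $\Delta_i(\zeta)\le\Lambda\omega$. It follows that $|\zeta|\le\Lambda\rho_i$ and $r_i=g_i+\Delta_i(\zeta)\le\Lambda\omega$. The bounds on $\ell_k(\xi)$ for $k\in\cS_0$ now follow from (\ref{slack}) and (\ref{dom}).

(b) The first bound follows from (\ref{dom}). If $\pi_k>0$, then $\bar s_k=0$, so $\ell_k(\xi)\ge\rho_k$ at $w(\mu)$. Thus all terms of (\ref{gap}) are nonnegative there, and their sum is at most $\nu\mu$.

(c) This is stationarity of $f_\mu$ in $\xi$, with $r$ fixed. For $k\in\cQ$ the coefficient is $\ell_k(\xi)/\rho_k$. For $i\in\cC$ it is $\rho_i$ times the derivative of $\psi(\bar v_i+\zeta,\bar t_i+e_i\zeta+r_i)$ at $\zeta=\ell_i(\xi)$. By (a) and (\ref{delta}), changing $\zeta$ by $\pm\rho_i/\Lambda$ keeps $g_i\ge0$. Lemma \ref{sc}(b), applied to the barrier $\psi$, gives $|\kappa_i|\le4\Lambda$.
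\end{proof}

A \emph{monomial} is a function $\fm(\mu)=\kappa\mu^\alpha$ with $\kappa>0$, and $\alpha$ is its exponent. We define finite families of monomials, omitting expressions that are zero or undefined:
\begin{align*}
\cM_1&:=\big\{\sqrt{\mu/a_k}:k\in\cQ\big\}\cup\big\{\bar s_k,\ \mu/\pi_k:k\in\cS_0\big\}\cup\{\bar t_i:i\in\cC\},\\
\cM_0&:=\cR\cdot\cM_1\ \cup\ \big\{R^p,\ R^2\bar v_i^2/\bar t_i:R\in\cR,\ i\in\cC\big\},\\
\cM(\Omega)&:=\cR\cdot\Big(\cM_1\cup\big\{\Omega,\ \Omega^{1/q}\big\}\cup\big\{|\bar v_i|\sqrt{\Omega/\bar t_i}:i\in\cC\big\}\Big)\qquad(\Omega\in\cM_0).
\end{align*}
The exponents in $\cM_0$ belong to $\{0,1/2,1\}$, and those in $\cM(\Omega)$ belong to $\cE$. For $p\in\{1,\infty\}$, the single family $\cM_1$ replaces all $\cM(\Omega)$.

\begin{lemma}\label{mono}
For each $\mu>0$ there are $\Omega\in\cM_0$ and monomials $\fm_k\in\cM(\Omega)$, with exponents $\alpha_k$, such that $\rho_k\approx\fm_k(\mu)$ for all $k$. Moreover, $\fm_0=\Omega$ and $\alpha_k=1/2$ for $k\in\cQ$. For $i\in\cC$, $\alpha_i=\alpha_0/q$ if $\bar t_i\le\omega$, and $\alpha_i=\alpha_0/2$ otherwise.
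\end{lemma}
\begin{proof}
Call an index $k$ \emph{free} if $k\in\cS_0$, $\bar s_k\le\rho_k/2$ and $\pi_k\rho_k\le\mu/2$. If $k\in\cS_0$ is not free, Lemma \ref{width}(b) gives $\rho_k\approx\bar s_k$ or $\rho_k\approx\mu/\pi_k$. So every nonfree $k\notin\cC$ has a suitable $\fm_k\in\cM_1$.

Let $\xi$ correspond to $w(\mu)$. Every free $k$ has $\ell_k(\xi)\ge\rho_k/2$ by (\ref{slack}), and $\kappa_k\le-1/2$. Fix a free index $l$. One of the vectors $\xi'$ of Lemma \ref{conf} has $\ell_l(\xi')\ge\rho_l/(2D)$. Evaluate the relation of Lemma \ref{width}(c) at $\xi'$. The free indices contribute at most $-1/(4D)$ in total, so some nonfree $k$ has $|\ell_k(\xi')|\ge\rho_k/\Lambda$. On the other hand, $|\ell_k(\xi')|\le|\ell_k(\xi)|\le\Lambda\rho_k$, and likewise for $l$. Hence
\begin{equation}\label{anchor}
\rho_l\approx R\rho_k\quad\text{for some $R\in\cR$ and some nonfree $k$.}
\end{equation}

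We now choose $\Omega$. If $0$ is not free, let $\Omega:=\fm_0\in\cM_1$. Otherwise, apply (\ref{anchor}) with $l=0$. If $k\notin\cC$, let $\Omega:=R\fm_k$. If $k=i\in\cC$, then $\omega\approx R\omega^{1/q}$ or $\omega\approx R|\bar v_i|\sqrt{\omega/\bar t_i}$, and we let $\Omega:=R^p$ or $\Omega:=R^2\bar v_i^2/\bar t_i$, respectively. In all cases $\omega\approx\Omega(\mu)$. For $i\in\cC$, obtain $\fm_i$ by substituting $\Omega$ for $\omega$ in the applicable formula for $\rho_i$. For free $l\in\cS$, let $\fm_l:=R\fm_k$ with $R,k$ from (\ref{anchor}).
\end{proof}

A \emph{crossover} is the number $\mu_0$, or the positive solution of an equation $\fm(\mu)=R\fm'(\mu)$, where $R\in\cR$ and $\fm,\fm'$ are members of one family $\cM(\Omega)$ with different exponents. Both $\cM_0$ and each $\cM(\Omega)$ have $O(N^3)$ members, while $\cM_1$ has $O(N)$. So the number of crossovers is
\begin{equation}\label{count}
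X=O(N^a),\qquad a:=11\ \text{ if }1<p<\infty,\qquad a:=2\ \text{ otherwise}.
\end{equation}
Their positions depend on all the data, but this bound does not. Let $M(\mu)$ be the minimum of $\max\{\mu/\mu',\mu'/\mu\}$ over all crossovers $\mu'$. The next lemma is the key step.

\begin{lemma}\label{key}
There is $C_1\ge1$, depending only on $p$, with the following property. If $Z\ge NH$ and $M(\mu)\ge Z^{C_1}$, then there is a curve $P(\theta)=\sum_{\alpha\in\cE}\theta^\alpha P_\alpha$ such that
$$
\|P(\theta)-w(\theta\mu)\|_{\theta\mu}\le Z^{-4}\qquad\text{for all }\theta\in[Z^{-2},1].
$$
\end{lemma}
\begin{proof}
We write $\eta$ for any quantity of absolute value at most $Z^CM(\mu)^{-\gamma}$, where $C,\gamma>0$ depend only on $p$ and not on $C_1$. Thus $\Lambda\eta$, $\eta/\theta$ and fixed positive powers of $|\eta|$ are again of the form $\eta$. Only finitely many kinds of estimates occur. By taking $C_1$ large, we may therefore assume that each $|\eta|$ is below any prescribed fixed power of $1/Z$.

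Take $\Omega$, $\fm_k$ and $\alpha_k$ from Lemma \ref{mono}. If $\fm,\fm'\in\cM(\Omega)$ have exponents $\alpha\ne\alpha'$ and $R\in\cR$, then $\fm(\mu)/(R\fm'(\mu))=(\mu/\mu')^{\alpha-\alpha'}$ for a crossover $\mu'$. So this quotient or its reciprocal is $\eta$. In particular,
\begin{equation}\label{dich}
\fm(\mu)\le\Lambda R\fm'(\mu)\quad\Longrightarrow\quad\fm(\mu)=\eta R\fm'(\mu).
\end{equation}
Combining this with Lemma \ref{width}(b), we obtain for $k\in\cS_0$
\begin{equation}\label{small}
\bar s_k=\eta\rho_k\ \text{ if }\alpha_k\ne0,\qquad\pi_k\rho_k=\eta\mu\ \text{ if }\alpha_k\ne1.
\end{equation}
Likewise, if $\alpha_0\ne0$, then $\bar t_i=\eta\omega$ when $\bar t_i\le\omega$, and $\omega=\eta\bar t_i$ when $\bar t_i>\omega$.

\emph{The scaling.} Choose a set $B$ of $D$ indices maximizing the absolute determinant of the forms $\ell_l/\rho_l$, $l\in B$. By Cramer's rule,
$$
\ell_k/\rho_k=\sum_{l\in B}\gamma_{kl}\,\ell_l/\rho_l\quad\text{with }|\gamma_{kl}|\le1,
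$$
and each nonzero $\gamma_{kl}$ is, up to sign, $\rho_l/\rho_k$ times a quotient of minors. By (\ref{dich}), $\gamma_{kl}=\eta$ whenever $\alpha_k\ne\alpha_l$. Define the affine bijection $T_\theta$ of the $w$-space by
$$
(\xi,r)\mapsto(\xi_\theta,\theta^{\alpha_0}r),\qquad\text{where }\ \ell_l(\xi_\theta)=\theta^{\alpha_l}\ell_l(\xi)\ \text{ for }l\in B.
$$
The curve $P(\theta):=T_\theta w(\mu)$ has the required form. For $w\in\cD$ and $\theta\in[Z^{-2},1]$, the bounds on $\gamma_{kl}$ and Lemma \ref{width}(a) give
\begin{equation}\label{scale}
\ell_k(\xi_\theta)=\theta^{\alpha_k}\big(\ell_k(\xi)+\eta\rho_k\big)\qquad\text{for all }k.
\end{equation}
We claim that $T_\theta\cD\subset\inte\cW$ and that, with a constant independent of $w$,
\begin{equation}\label{inv}
f_{\theta\mu}(T_\theta w)=f_\mu(w)+\mathrm{const}+\eta\qquad(w\in\cD).
\end{equation}

\emph{The objective and the linear slacks.} We use (\ref{gap}). For $k\in\cQ$, (\ref{scale}) with $\alpha_k=1/2$ gives $a_k\ell_k(\xi_\theta)^2/(\theta\mu)=a_k\ell_k(\xi)^2/\mu+\eta$. For $k\in\cS_0$, the terms $\pi_k\ell_k(\xi_\theta)/(\theta\mu)$ and $\pi_k\ell_k(\xi)/\mu$ differ by $\eta$ if $\alpha_k=1$, by Lemma \ref{width}(b). If $\alpha_k\ne1$, both are $\eta$ by (\ref{small}). Next, (\ref{slack}), (\ref{small}) and (\ref{scale}) give
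$$
s_k(T_\theta w)=\theta^{\alpha_k}\big(s_k(w)+\eta\rho_k\big)=\theta^{\alpha_k}s_k(w)(1+\eta)\qquad(k\in\cS_0).
$$
So these slacks stay positive, and their logarithms change by a constant plus $\eta$.

\emph{The curved constraints.} Fix $i\in\cC$ and drop this index. Write $\zeta=\ell_i(\xi)$ and $\vartheta=\theta^{\alpha_0}$, and mark values at $T_\theta w$ by a prime. Recall that $t=\bar t+e\zeta+r$ and $g=r-\Delta(\zeta)$. There are three cases.

(i) Let $\alpha_0=0$. Then $r'=r$ and $\zeta'=\zeta+\eta\rho$, so $g'=g+\eta\omega$ by (\ref{delta}). The definition of $\rho$ gives $|e|\rho\le q\max\{\bar t,\omega\}$. By Lemma \ref{width}(a), $g'=g(1+\eta)$ and $t'=t(1+\eta)$.

(ii) Let $\alpha_0\ne0$ and $\bar t\le\omega$. Then $\bar t=\eta\omega$, $\bar v=\eta\rho$, $e\rho=\eta\omega$ and $\zeta'=\vartheta^{1/q}(\zeta+\eta\rho)$. Hence $v'=\vartheta^{1/q}(v+\eta\rho)$ and $t'=\vartheta(t+\eta\omega)$. Since $|v|\le\Lambda\rho$ and $\rho^q=\omega$, we obtain $g'=\vartheta g(1+\eta)$ and $t'=\vartheta t(1+\eta)$.

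(iii) Let $\alpha_0\ne0$ and $\bar t>\omega$. Then $\omega=\eta\bar t$, $\rho=\eta|\bar v|$ and $\zeta'=\vartheta^{1/2}(\zeta+\eta\rho)$. Taylor's formula gives
$$
\Delta(y)=\tfrac12q(q-1)\,\omega\,(y/\rho)^2(1+\eta)\qquad\text{for }|y|\le\Lambda\rho.
$$
Thus $\Delta(\zeta')=\vartheta(\Delta(\zeta)+\eta\omega)$, and $g'=\vartheta g(1+\eta)$. Both $t$ and $t'$ equal $\bar t(1+\eta)$, and both $g/t$ and $g'/t'$ are $\eta$.

In each case $g'>0$, the values $\log g$ and $\log t$ change by constants plus $\eta$, and $g'/t'=g/t+\eta$. By (\ref{psi}), $\psi$ changes by a constant plus $\eta$. This proves the claim.

\emph{The minimizers.} By Lemma \ref{sc}(c), on the boundary of $\cD$ the function $f_\mu$ exceeds its minimum by at least $1/2-\log(3/2)>0$. By (\ref{inv}), the convex function $f_{\theta\mu}\circ T_\theta$ is therefore larger on this boundary than at $w(\mu)$, and so attains its global minimum in $\cD$. Using (\ref{inv}) again, we get $f_{\theta\mu}(P(\theta))-f_{\theta\mu}(w(\theta\mu))=\eta$. Lemma \ref{sc}(c) now gives $\|P(\theta)-w(\theta\mu)\|_{\theta\mu}=\eta$, which is at most $Z^{-4}$ for large $C_1$.
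\end{proof}

\subsection{Convergence analysis}
Put $E(\mu):=\max\{0,\ \log M(\mu)-C_1\log(NH)\}$. This function is $1$-Lipschitz in $\log\mu$, and $E(\mu_0)=0$.

\begin{lemma}\label{succ}
(a) The test in Step 2.1 succeeds if $E(\mu_j)\ge C_1\log K$.\\
(b) Whenever Step 2.1 is entered, $E(\mu_j)\le2C_1\log K$.
\end{lemma}
\begin{proof}
(a) Write $\mu=\mu_j$ and apply Lemma \ref{key} with $Z=NHK$. Step 2.2 only decreases $K$, so $\delta_{\theta_l\mu}(w_l)\le K^{-4}$ for the current $K$. By Lemma \ref{sc}(d), $\|w_l-P(\theta_l)\|_{\theta_l\mu}\le3K^{-4}$. Let $\theta:=\theta_i/K$. Since $K\ge32$, we have $\theta\ge Z^{-2}$ and $1\le\theta_l/\theta\le32K$. Now
$$
\hat w_i-w(\theta\mu)=\sum_lL_l(\theta)\big(w_l-P(\theta_l)\big)+P(\theta)-w(\theta\mu),
$$
so Lemma \ref{level}(c) gives
$$
\|\hat w_i-w(\theta\mu)\|_{\theta\mu}\le\Gamma\cdot224\nu K\cdot3K^{-4}+K^{-4}\le673\,\Gamma\nu K^{-3}\le\frac1{2K}.
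$$
The test succeeds by Lemma \ref{sc}(a),(d).

(b) The inequality holds initially. After a long step with factor $K$, the new value of $E$ is at most $(2C_1+1)\log K\le2C_1\log K^2$. After a failed test, (a) gives $E<C_1\log K=2C_1\log\sqrt K$, which covers Step 2.2. After a short step, the new value of $E$ is at most $C_1\log K_0+\log2\le2C_1\log K_0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $p\in[1,\infty]$ and let $a$ be as in (\ref{count}). There are $C,\gamma>0$, depending only on $p$, such that Algorithm ESN has the following properties for all $A,b,c,d$ and all $\lambda,\sigma,\tau>0$.\\
(a) For every $j$, $\ \frac\sigma2\|x(u^j)-\bar x\|_2^2\le\Theta(u^j)-\Theta^*\le8N\mu_j$.\\
(b) For every $\varepsilon\in(0,1/4]$, an iterate $u^j$ with $\mu_j\le\varepsilon\mu_0$ is obtained after solving at most
$$
CN^a\Big(\sqrt N\log\big(NH(A)\big)+\log\log\frac1\varepsilon\Big)
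$$
linear systems. For rational $A$, the number $H(A)$ satisfies (\ref{bits}).\\
(c) The sequence $\{u^j\}$ converges to a minimizer $u^\infty$ of $\Theta$, and
$$
\mu_{j+1}=O(\mu_j^{1+\gamma}),\qquad\|u^j-u^\infty\|_2=O(\mu_j^\gamma),
$$
where these two implied constants may depend on the data. For large $j$, an iteration solves at most $C$ linear systems.
\end{theorem}
\begin{proof}
(a) After Step 1, $\|w_0-w(\mu_j)\|_{\mu_j}\le2K^{-4}\le1$. Combine $\Theta(u^j)\le Q(w_0)$ with Lemma \ref{level}(a) and (\ref{prim}).

(b) In this part the implied constants depend only on $p$. Let $Y:=2C_1\log(NHK_0)=O(\log(NH))$. If $\log M(\mu_j)>Y$, then $E(\mu_j)\ge\frac12\log M(\mu_j)>C_1\log K_0$. By Lemma \ref{succ}, iteration $j$ then ends with a long step, and
\begin{equation}\label{drop}
\log\frac{\mu_j}{\mu_{j+1}}\ge\frac{\log M(\mu_j)}{4C_1}.
\end{equation}

We count the indices $j$ with $\mu_j>\varepsilon\mu_0$. If $\log M(\mu_j)\le Y$, then $\log\mu_j$ lies in one of $X$ intervals of length $2Y$. Every iteration lowers $\log\mu_j$ by at least $\log2$, so there are $O(XY)$ such indices. They include all short steps.

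If $2^lY<\log M(\mu_j)\le2^{l+1}Y$ for an integer $l\ge0$, then $\log\mu_j$ lies in one of $2X$ intervals of length $2^lY$. By (\ref{drop}), each of these intervals accounts for at most $4C_1+1$ such indices. Since $\mu_0$ is a crossover, $\log M(\mu_j)\le\log(1/\varepsilon)$, so only $O(\log\log(1/\varepsilon))$ values of $l$ occur. This gives $O(X\log\log(1/\varepsilon))$ further indices.

It remains to count the linear systems. One test in Step 2.1 needs at most six. Step 2.2 lowers $K$ at most as often as long steps raise it. After a long step with factor $K$, each decrement satisfies $2\delta\le2/K\le K^{-1/2}$. A Newton step replaces $2\delta$ by at most its square, so four steps reach the new tolerance $K^{-8}$. A short step, or Step 0, together with the next Step 1 needs $O(\sqrt\nu+\log\log K_0)=O(\sqrt N)$ systems. The total is $O(\sqrt NXY+X\log\log(1/\varepsilon))$, and (\ref{count}) completes the proof of (b).

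(c) For large $j$ we have $M(\mu_j)=\mu_*/\mu_j$, where $\mu_*$ is the smallest crossover. Then (\ref{drop}) gives $\mu_{j+1}=O(\mu_j^{1+1/(4C_1)})$. Iteration $j+1$ starts with $K=(\mu_j/\mu_{j+1})^2\le M(\mu_{j+1})^2$, and by (\ref{drop}) it accepts some $K\ge M(\mu_{j+1})^{1/(4C_1)}$. So it lowers $K$ at most $\log_2(8C_1)$ times, and its cost is bounded.

By Lemma \ref{level}(a) and the boundedness of the level sets of $Q$ on $\cW$, we have $\|h\|_2=O(\|h\|_\mu)$ uniformly in $\mu\le\mu_0$. For small $\mu$, apply Lemma \ref{key} with $Z=M(\mu)^{1/C_1}$ and $\theta\in[1/2,1]$. In its proof, $P(\theta)=T_\theta w(\mu)$, and $T_\theta$ changes only those coordinates $\ell_l$ $(l\in B)$ and $r_i$ whose exponent $\alpha$ is positive. These coordinates of $w(\mu)$ are $O(\mu^\alpha)$ by Lemmas \ref{width}(a) and \ref{mono}. There are finitely many bases and monomials, so
$$
\|w(\theta\mu)-w(\mu)\|_2=O(\mu^\gamma),\qquad\gamma:=\min\big(\{1/(4C_1)\}\cup(\cE\setminus\{0\})\big).
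$$
Summing over dyadic intervals shows that $w(\mu)$ converges at the rate $O(\mu^\gamma)$ as $\mu\to0$. The limit minimizes $Q$ on $\cW$. Finally, $\|w_0-w(\mu_j)\|_2=O(K^{-4})=O(\mu_j^{2/C_1})$ after Step 1, by Lemma \ref{succ}(b).
\end{proof}

\begin{remark}
To obtain $\|x(u^j)-\bar x\|_2\le\epsilon$, take $\varepsilon=\min\{1/4,\sigma\epsilon^2/(16N\mu_0)\}$. Hence, even for an absolute tolerance, the data $b,c,d,\lambda,\sigma,\tau$ enter the bound only under the double logarithm.
\end{remark}

\subsection{Recovering the quadratic rate}
The order $1+\gamma$ above may be less than two, while \cite[Theorem 3.3]{DZLX} reaches order two under its assumptions. The following addition closes this gap. It does not affect the iterates of Algorithm ESN.

Let $\mathcal A$ consist of the affine functions $x_l$ and $y_i=(Ax-b)_i$ of $x$ and, if $p=\infty$, also of all $y_i\pm y_{i'}$. Call a point of an affine subspace $\cL\subset\R^n$ \emph{regular} if every member of $\mathcal A$ that vanishes at the point vanishes on all of $\cL$. Near a regular point, the signs of all members of $\mathcal A$ are constant on $\cL$. So $F|_\cL$ is real analytic there, with Hessian at least $\sigma I$. It is quadratic there if $p\in\{1,\infty\}$, or if $Ax=b$ at the point.

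\begin{framed}
\noindent{\bf Algorithm FN: Newton steps on the estimated face}
\vskip1mm\hrule\vskip1mm
\begin{itemize}
\item[Step 0.] Set $\hat x^1:=x(u^1)$. For $j=1,2,\dots$, do the following.
\item[Step 1.] Let $\cL_j$ be the common zero set of those $h\in\mathcal A$ with $|h(x(u^j))|\le1/j$.
\item[Step 2.] If $\hat x^j\in\cL_j$ and $\|\hat x^j-x(u^j)\|_2\le1/j$, set $\check x^j:=\hat x^j$. Otherwise let $\check x^j$ be the projection of $x(u^j)$ onto $\cL_j$.
\item[Step 3.] Obtain $\hat x^{j+1}$ from $\check x^j$ by one Newton step for $F|_{\cL_j}$. If $\cL_j$ is empty or $\check x^j$ is not regular, set $\hat x^{j+1}:=x(u^j)$ instead.
\end{itemize}
\end{framed}

\begin{theorem}\label{quad}
For every $p\in[1,\infty]$ and all data of (\ref{sub}), the sequence $\{\hat x^j\}$ converges to $\bar x$ and
$$
\|\hat x^{j+1}-\bar x\|_2=O\big(\|\hat x^j-\bar x\|_2^2\big).
$$
For large $j$, Algorithm FN solves one linear system per iteration. If $p\in\{1,\infty\}$ or $A\bar x=b$, then $\hat x^j=\bar x$ for all large $j$.
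\end{theorem}
\begin{proof}
Since $\mu_j\le2^{-j}\mu_0$, Theorem \ref{main}(a) gives $\|x(u^j)-\bar x\|_2=O(2^{-j/2})$. For large $j$, Step 1 therefore selects exactly the functions that vanish at $\bar x$. Thus $\cL_j$ equals a fixed subspace $\cL$, and $\bar x$ is a regular point of $\cL$ which minimizes $F|_\cL$.

Both choices in Step 2 then give $\check x^j\in\cL$ and $\|\check x^j-\bar x\|_2\le2/j$. The classical local estimate for Newton's method yields
$$
\|\hat x^{j+1}-\bar x\|_2=O\big(\|\check x^j-\bar x\|_2^2\big)=O(j^{-2}).
$$
Hence, for large $j$, the point $\hat x^{j+1}\in\cL$ passes the next test in Step 2. From then on $\check x^j=\hat x^j$ and no projection is computed, which proves the first two assertions. If $F|_\cL$ is quadratic near $\bar x$, the Newton step is exact.
\end{proof}

\section{An illustrative example}\label{exam}
We show that the assumptions of \cite[Theorem 3.3]{DZLX} cannot simply be deleted while SSN is kept unchanged. Take
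$$
p=2,\qquad A=b=(1,0)^\top,\qquad\lambda=\beta=\sigma=\tau=1,\qquad x^k=3/2,
$$
so that $c=5/2$ and $d=(1/2,0)^\top$. Zero columns may be appended to $A$ to make $m<n$. In the variable $U:=u+d$, and for $U_1<2$,
$$
\Theta=\mathrm{const}+\tfrac12(U_1-1)^2+\tfrac12\max\{\|U\|_2-1,0\}^2.
$$
The unique minimizer is $\bar U=(1,0)$, where a line touches the unit disc. Here $\bar x=1$ and $A\bar x=b$.

Let $U$ belong to $\mathcal O:=\{\|U\|_2>1,\ 0<U_1<2,\ U_2>0\}$, where $\Theta$ is smooth with positive definite Hessian. Write $\mathbf n:=U/\|U\|_2=(n_1,n_2)$, $\mathbf n^\perp:=(-n_2,n_1)$ and $\epsilon:=1-1/\|U\|_2$. The exact Newton point $U^+$ minimizes
$$
(U_1^+-1)^2+(\langle\mathbf n,U^+\rangle-1)^2+\epsilon\langle\mathbf n^\perp,U^+\rangle^2.
$$
Solving this problem gives
$$
U^+=(1+\kappa n_1)\,\mathbf n-\frac{\kappa n_2}\epsilon\,\mathbf n^\perp,\qquad
\kappa:=1-U_1^+=\frac{1-n_1}{1+n_1^2+n_2^2/\epsilon}\in(0,1).
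$$
Since $\kappa/\epsilon\le(1-n_1)/n_2^2=1/(1+n_1)$, we have $U_2^+\ge n_2/(1+n_1)\ge n_2/2$. Also $\langle\mathbf n,\cdot\rangle>1$ on the segment $[U,U^+]$. So the whole segment lies in $\mathcal O$, and its second coordinate is at least $U_2/(2\|U\|_2)$.

Consequently, SSN started anywhere in $\mathcal O$, with exact linear solves and any step lengths in $(0,1]$, stays in $\mathcal O$. If its iterates converge to $\bar U$, then $\liminf_jU_2^{j+1}/U_2^j\ge1/2$. As $\|U^j-\bar U\|_2\ge U_2^j$, the convergence is at best linear. On the same instance, Theorem \ref{main} applies, and Algorithm FN returns $\bar x$ exactly after finitely many iterations.

\section{Conclusions}\label{con}
The subproblems of the $\ell_p$-$\ell_{1-2}$ model can be solved at a Newton rate for every $p\in[1,\infty]$, with no condition on the residual or on generalized Jacobians. The rate is also global: the number of linear systems is doubly logarithmic in the accuracy and, for fixed $p$, polynomial in the size of the sensing matrix, uniformly in all other data. The reason is that the central path follows a combination of at most six fixed powers of the smoothing parameter, except near polynomially many crossovers.

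These guarantees concern a barrier smoothing of the dual problem, and Section \ref{exam} shows that some change of SSN is necessary. The change has a price. The diagonal matrix $U$ in the Newton systems no longer has zero entries, and we have not studied rounding errors or practical performance. We have also made no attempt to optimize the exponent $a=11$ or the dependence of the constants on $p$. Lowering them, and retaining the sparsity of the semismooth Newton systems, are natural questions for further work.

\end{document}
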